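# The Depth Cost of Equivariance in Residual Flows for Finite Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Every layer of an equivariant residual flow obeys both a Lipschitz constraint and a symmetry constraint. We determine how many extra layers the second constraint can cost. We consider a nontrivial finite group $G\subset O(n)$ with $n\ge2$, a standard Gaussian base, total variation error, and residual branches that are arbitrary $\frac12$-Lipschitz maps. Let $c$ be the least codimension of the fixed space of a non-identity element of $G$.

For every such group we construct invariant Gaussian mixtures for which equivariant flows need $\Omega(n/c)$ times as many layers as unconstrained flows. When $G$ swaps two coordinates, there is a Gaussian that an unconstrained flow fits to error $0.01$ with $O(\log n)$ layers, while every equivariant flow with fewer than $n\log n$ layers has error above $0.99$.

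The factor $n/c$ is optimal. If $k$ unconstrained layers fit an invariant density to error $\varepsilon$, then $O(kn/c+\log(n|G|/\varepsilon))$ equivariant layers fit it to error $5\varepsilon$. Padding on which $G$ acts trivially does not remove the factor $n/c$, but Gaussian padding that transforms like the data does.

## 1 Introduction

A standard way to model a symmetric distribution is to push an invariant base density through an equivariant invertible map (Köhler et al., 2020). The model is then invariant for all values of its parameters. However, an unconstrained flow can also fit an invariant target, and it may pass through asymmetric distributions on the way. Equivariance rules out these routes, and some of them could be much shorter than any symmetric one.

Bose, Brubaker and Kobyzev (2021) introduced $G$-residual flows, whose layers are equivariant versions of the invertible residual layers of Behrmann et al. (2019). They proved that equivariant transport maps exist for compact groups acting on closed manifolds, and they stated a universality theorem for zero-padded $G$-residual flows. Neither statement compares these flows with unconstrained ones. In their image experiments the equivariant residual flows were smaller but had worse likelihoods, and they suggested that the Lipschitz and equivariance constraints interfere during optimization.

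A more basic question is whether the two constraints already interfere in what a flow of given depth can represent. Group averaging does not settle this. It makes each layer equivariant without raising its Lipschitz constant, but the averaged layers can generate a different distribution.

**Present work.** We answer this question for all finite orthogonal groups, up to universal constant factors, a logarithmic additive term, and a factor of five in the total variation tolerance. We count layers with $\frac12$-Lipschitz residual branches and do not restrict the size of a branch. Our contributions are the following.

- We show that the equivariant depth of a target is determined by its unconstrained depth and one further number: how many bits are needed to tell a typical sample from its own transforms (Theorem 1).
- We show that the worst-case overhead is a factor $\Theta(n/c)$, where $c=\min_{g\ne e}\operatorname{rank}(I-g)$ (Theorem 2). This factor is bounded for flips, quarter turns and cyclic shifts of images. It equals the number of points for permutations of a point cloud.
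- We show that the lower bound survives any amount of padding with the trivial action used by Bose et al. The factor $n/c$ disappears with one Gaussian copy of the data representation (Corollary 1).

## 2 Background and Preliminaries

Throughout, $n\ge2$, $G$ is a nontrivial finite subgroup of $O(n)$, and $0<\varepsilon<1/5$. Logarithms are in base 2. The letter $C$ and the $O(\cdot)$ notation hide only universal constants. We write $\gamma=\mathcal N(0,I_n)$, denote closed balls by $\mathbb B(z,R)$, and identify densities with their measures.

### 2.1 Equivariance and Nearly Symmetric Points

A map $f$ is equivariant if $f(gx)=gf(x)$ for all $g\in G$.

**Definition 2.1.** Put
$$\sigma(x)=\min_{g\ne e}|x-gx|,\qquad c=\min_{g\ne e}\operatorname{rank}(I-g).$$
For a density $p$, let $S(p,\varepsilon)$ be the least integer $s\ge0$ with $p(\sigma<2^{-s})\le\varepsilon$.

The function $\sigma$ is invariant. It vanishes exactly on the fixed spaces $\operatorname{Fix}(g)$ with $g\ne e$. Our additive terms are multiples of
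$$\ell=\log\frac{nN}{\varepsilon},\qquad N=\begin{cases}n&\text{if $G$ consists of permutation matrices,}\\ |G|&\text{otherwise.}\end{cases}$$
In particular $\ell=O(\log(n/\varepsilon))$ for every permutation group, however large.

**Lemma 1.** *If $X\sim\mathcal N(z,\lambda^2I_n)$ with $\lambda\ge1$, then $\Pr(\sigma(X)<r)\le(N^3r)^c$ for all $r>0$. In particular this probability is at most $N^3r$.*

*Proof.* We may assume $N^3r\le1$. The eigenvalues of each $g$ are roots of unity of order at most $N$. The nonzero singular values of the normal matrix $I-g$ are therefore at least $2\sin(\pi/N)\ge4/N$. So $\sigma(X)<r$ places $X$ within $Nr/4$ of some $\operatorname{Fix}(g)$ with $g\neq e$. For one subspace of codimension $j$, this has probability at most $(Nr/4)^j$.

There are at most $N^{2j}$ fixed spaces of codimension $j$. This is clear if $N=|G|$. For permutations, such a space is cut out by $j$ equations of the form $x_i=x_{i'}$. The total probability is at most $\sum_{j\ge c}(N^3r/4)^j\le(N^3r)^c$. ∎

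### 2.2 Residual Flows

A *residual layer* is a map $\mathrm{id}+h$ of $\mathbb R^n$ with $\operatorname{Lip}(h)\le\frac12$. It is a *$G$-residual layer* if $h$ is equivariant. A residual flow of depth $k$ is a composition $\phi$ of $k$ residual layers, and it is $G$-residual if all its layers are. Such a map is a bijection with
$$2^{-k}|x-x'|\le|\phi(x)-\phi(x')|\le(3/2)^k|x-x'|.\tag{1}$$
Conjugation by a dilation or an orthogonal map preserves the class of residual layers. A translation can be absorbed into any layer.

**Definition 2.2.** Let $D(p,\varepsilon)$ be the least depth of a residual flow $\phi$ with $\mathrm{TV}(\phi_*\gamma,p)\le\varepsilon$. Define $D_G(p,\varepsilon)$ in the same way using $G$-residual flows. We use this notation for any tolerance in $(0,1)$.

Here $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. For probability measures $\mu,\nu$, the measure $\min(\mu,\nu)$ has mass $1-\mathrm{TV}(\mu,\nu)$. Hence
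$$\mu'\le\mu,\quad\phi_*\mu'\le\nu,\quad\mu'(\mathbb R^n)\ge1-\xi\quad\Longrightarrow\quad\mathrm{TV}(\phi_*\mu,\nu)\le\xi.\tag{2}$$

**Remark 1.** Replacing $\frac12$ by a fixed $\kappa\in(0,1)$ changes both depths by factors that depend only on $\kappa$. To see this, subdivide the path $\mathrm{id}+th$, $0\le t\le1$.

## 3 The Cost of Equivariance

The difference between the two kinds of flow lies in how fast they can bring mass close to a fixed space.

**Proposition 1.** *Let $\phi$ be a residual flow of depth $k$, and let $r>0$.*

*(a) If $\phi$ is equivariant, then $\phi_*\gamma(\sigma<r)\le2^kN^3r$.*

*(b) In all cases, $\phi_*\gamma(\sigma<r)\le3^{kn}(N^3r)^c$.*

*Proof.* (a) By (1), $|\phi(x)-g\phi(x)|=|\phi(x)-\phi(gx)|\ge2^{-k}|x-gx|$. Thus $\sigma(\phi(x))\ge2^{-k}\sigma(x)$, and Lemma 1 applies.

(b) Put $\lambda=(3/2)^k$. By (1), the Jacobian determinant of $\phi^{-1}$ is at most $2^{kn}$ in absolute value, and $|\phi^{-1}(y)|\ge|y-\phi(0)|/\lambda$. The change of variables formula gives $\phi_*\gamma\le3^{kn}\,\mathcal N(\phi(0),\lambda^2I_n)$. Apply Lemma 1. ∎

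Our first theorem says that part (a) is essentially the only obstruction that equivariance adds.

> **Theorem 1.** *Let $G\subset O(n)$ be finite and nontrivial, $n\ge2$, and $0<\varepsilon<1/5$. Every $G$-invariant density $p$ satisfies*
>
> *(a) $D_G(p,\varepsilon)\ge\max\{D(p,\varepsilon),\ S(p,2\varepsilon)-3\ell\}$;*
>
> *(b) $D_G(p,5\varepsilon)\le C\big(D(p,\varepsilon)+S(p,2\varepsilon)+\ell\big)$.*

*Proof of (a).* Clearly $D_G\ge D$. Let $k=D_G(p,\varepsilon)$ and $s=k+\lceil\log(N^3/\varepsilon)\rceil\le k+3\ell$. Proposition 1(a) gives $p(\sigma<2^{-s})\le\varepsilon+2^{k-s}N^3\le2\varepsilon$. ∎

*Proof sketch for (b).* The full proof is in Appendix B. We choose a fundamental cone $F$ whose walls stay away from most of the mass of $\gamma$ and $p$. From an unconstrained flow for $p$ we build an unconstrained flow between the conditional distributions of $\gamma$ and $p$ on $F$. We then pull the cones $gF$ apart, run a conjugate of that flow on each of them, and push them back together. The depth needed to pull them apart is logarithmic in the distance travelled.

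Theorem 1 assumes no smoothness of $p$. It reduces the worst-case question to asking how large $S$ can be when $D$ is given.

> **Theorem 2.** *Let $G\subset O(n)$ be finite and nontrivial, $n\ge2$, and $0<\varepsilon<1/5$.*
>
> *(a) Every $G$-invariant density $p$ satisfies*
> $$D_G(p,5\varepsilon)\le C\Big(\frac nc\,D(p,\varepsilon)+\ell\Big).$$
>
> *(b) For every integer $k\ge\ell$ there is a $G$-invariant mixture $p$ of at most $|G|/2$ Gaussians with*
> $$D(p,\varepsilon)\le Ck\qquad\text{and}\qquad D_G(p,1-\varepsilon)\ge\frac nc\,k.$$

*Proof of (a).* Let $k=D(p,\varepsilon)$ and $s=\lceil2kn/c+\log(N^3/\varepsilon)\rceil$. Proposition 1(b) gives $p(\sigma<2^{-s})\le\varepsilon+(3/4)^{kn}\varepsilon^c\le2\varepsilon$. Hence $S(p,2\varepsilon)\le2kn/c+3\ell$, and Theorem 1(b) applies. ∎

*Proof sketch for (b).* The full proof is in Appendix C. Each component of $p$ has thickness $2^{-\Theta(kn/c)}$ around a fixed space of codimension $c$. Proposition 1(a) then gives the lower bound. An unconstrained flow can share this compression among all $n$ coordinates, as we show in §4.3.

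The lower bound in (b) is robust. Below the stated depth, an equivariant model shares less than $\varepsilon$ of its mass with the target.

## 4 Constructing Shallow Residual Flows

By (2), we only need to say where most of the mass goes. We first develop a calculus for maps defined on subsets, and then use it to rearrange histograms and to squeeze Gaussians.

### 4.1 Moving a Subset

A *step* on $A\subset\mathbb R^n$ is a map $f:A\to\mathbb R^n$ with $\operatorname{Lip}(f-\mathrm{id})\le\frac12$. A map on $A$ has *cost* at most $k$ if it is a composition of $k$ steps, each defined on the image of the preceding ones. We speak of *equivariant cost* when $A$ is invariant and all the steps are equivariant. For two points $x,x'$ we write $\Delta x=x-x'$ and $\Delta f=f(x)-f(x')$. We call $f$ *monotone* if $\langle\Delta f,\Delta x\rangle\ge0$ for all pairs.

**Proposition 2.** *Let $L\ge1$.*

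*(a) Extension. A map of cost at most $k$ extends to a residual flow of depth $k$. A map of equivariant cost at most $k$ extends to a $G$-residual flow of depth $k$.*

*(b) Monotone maps. If $f$ is monotone and $L^{-1}|\Delta x|\le|\Delta f|\le L|\Delta x|$, then $f$ and $f^{-1}$ have cost $O(\log 2L)$. If $f$ is equivariant, the same holds for equivariant cost.*

*(c) Shears. A map $(u,v)\mapsto(u,v+\theta(u))$, with $\theta$ $L$-Lipschitz on its domain, has cost $O(\log2L)$.*

*(d) Parallel execution. Let the points of a finite set $Z$ be at mutual distance at least $10\cdot2^kR$. For $z\in Z$, let $\psi_z$ be a residual flow of depth $k$, and let $A_z$ and $\psi_z(A_z)$ lie in $\mathbb B(0,R)$. Then the map $z+x\mapsto z+\psi_z(x)$, for $z\in Z$ and $x\in A_z$, has cost at most $k$. The same holds for equivariant cost if $Z=Gz_0$ is a free orbit, $A_{gz_0}=gA$ and $\psi_{gz_0}=g\psi g^{-1}$.*

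*Proof.* (a) By Kirszbraun's theorem (1934), a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant. Extend the displacement of each step to a map $h$. In the equivariant case, replace $h$ by $|G|^{-1}\sum_gg^{-1}h(g\,\cdot)$. This map is equivariant and $\frac12$-Lipschitz, and it equals $h$ on the domain of the step.

(b) For $\alpha,\beta\ge0$ put $f_{\alpha,\beta}=\alpha\,\mathrm{id}+\beta f$. Monotonicity gives
$$|\Delta f_{\alpha,\beta}|\ge\max\{\alpha|\Delta x|,\ \beta|\Delta f|\}.$$
Multiplying one of the two coefficients by a factor in $[\frac12,\frac32]$ is therefore a step on the current image. Passing from $(1,0)$ to $(1,\frac1{2L})$ is also a step, and so is passing from $(\alpha,1)$ to $(0,1)$ when $\alpha\le\frac1{2L}$. Thus $O(\log2L)$ steps lead from $(1,0)$ through $(1,1)$ to $(0,1)$. They are equivariant if $f$ is. The map $f^{-1}$ satisfies the same hypotheses.

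(c) Divide $v$ by $2L$, add $\theta(u)/(2L)$ to it, and multiply it by $2L$. The middle map is a step, and (b) covers the other two.

(d) Let $\psi_z^i$ be the composition of the first $i$ layers of $\psi_z$. For $i<k$, subtract a constant so that $\psi_z^i(0)=0$. Consecutive maps still differ by a residual layer, and every $\psi_z^i(A_z)$ lies in $\mathbb B(0,R')$ with $R'=2^kR$.

Consider the map $z+\psi_z^{i-1}(x)\mapsto z+\psi_z^i(x)$. It satisfies the step inequality on pairs with the same $z$. Points with different $z$ are at least $8R'$ apart, and their displacements differ by at most $4R'$. So this map is a step. In the equivariant case take $\psi^i_{gz_0}=g\psi^ig^{-1}$. ∎

Part (b) covers every map that acts on each coordinate separately with difference quotients in $[L^{-1},L]$.

### 4.2 Rearranging Histograms

An *$(\eta,R)$-histogram* is a mixture of uniform distributions on grid cubes $\eta(z+[0,1)^n)$, $z\in\mathbb Z^n$, contained in $\mathbb B(0,R)$.

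**Proposition 3.** *Let $\mu,\nu$ be $(\eta,R)$-histograms and $0<\xi<\frac12$. There is a residual flow $\chi$ of depth $O\big(\log\frac{nR}{\eta\xi}\big)$ with $\mathrm{TV}(\chi_*\mu,\nu)\le\xi$.*

*Proof sketch.* The full proof is in Appendix A. We cut most of each histogram into cubes of equal mass. A monotone map gives these cubes equal size and separates them. Four shears then route one family of cubes to the other.

To pass from Gaussians to histograms we use the following *flattening estimate*. Let $U\subset\mathbb B(z,\rho)$ be a nonempty union of grid cubes of mesh $\eta$, with $\rho\eta\sqrt n\le\xi$. Then $\mathcal N(z,I_n)$ conditioned on $U$ is within $\xi$ of the histogram with the same cube masses. Indeed, $|x-z|^2/2$ varies by at most $\xi$ on each cube, so the density there is at least $e^{-\xi}$ times its average.

### 4.3 Squeezing a Gaussian

Linear layers need depth of order $\log(1/\delta)$ to shrink $c$ directions by a factor $\delta$. Nonlinear layers can be faster by a factor of order $n/c$.

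**Proposition 4.** *Let $W\subset\mathbb R^n$ be a subspace of codimension $c\ge1$, let $b\ge1$ be an integer, and put*
$$\delta=2^{-b\lfloor n/c\rfloor},\qquad\nu=\mathcal N(0,\ P_W+\delta^2P_{W^\perp}),$$
*where $P$ denotes orthogonal projection. Then $D(\nu,\xi)=O(b+\log(n/\xi))$ for $0<\xi<\frac12$.*

*Proof.* We may assume that $W^\perp$ is spanned by $c$ coordinate vectors. Put $B=2^b$ and $r=\lfloor n/c\rfloor-1$. Give each of these $c$ coordinates $y$ its own $r$ helper coordinates $x_1,\dots,x_r$ in $W$. Let $\Phi$ be the standard normal distribution function, $d_j(u)$ the $j$-th base-$B$ digit of $u\in[0,1)$, and $\{u\}$ the fractional part. Let $T$ be the composition of the following five maps, each applied to all blocks at once.

1. Apply $\Phi$ to every coordinate.
2. Insert a zero as the $j$-th digit of $x_j$, that is, $x_j\mapsto B^{1-j}\big(\lfloor B^{j-1}x_j\rfloor+\{B^{j-1}x_j\}/B\big)$.
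3. Copy the $j$-th digit of $y$ into that place: $x_j\mapsto x_j+B^{-j}d_j(y)$.
4. Erase the copied digits: $y\mapsto y-\sum_{j\le r}B^{-j}d_j(x_j)$.
5. Apply $y\mapsto B^{-r-1}\Phi^{-1}(B^ry)$, and apply $\Phi^{-1}$ to all other coordinates.

Under $\gamma$, all digits are independent and uniform after map 1. Maps 2–4 only relocate digits, so they turn each block into a uniform vector on $[0,1)^r\times[0,B^{-r})$. Hence $T_*\gamma=\nu$.

Put $\beta=\xi/(6n)$. Let $A$ be the set of inputs satisfying three conditions:

- all outputs of map 1 lie in $[\beta,1-\beta]$;
- all arguments of $\Phi^{-1}$ in map 5 lie in $[\beta,1-\beta]$;
- after map 1, $\{B^{j-1}x_j\}\ge\beta$ and $\{B^jy\}\ge\beta$ for every block and every $1\le j\le r$.

Each condition fails with probability at most $2n\beta$, so $\gamma(A)\ge1-\xi$. We now bound the cost of $T$ on $A$.

The function $\Phi'\circ\Phi^{-1}$ is concave, vanishes at $0$ and $1$, and equals $(2\pi)^{-1/2}$ at $\frac12$. It therefore lies in $[\beta/2,1]$ on $[\beta,1-\beta]$. So maps 1 and 5 act coordinatewise with difference quotients in $[\beta/(2B),2/\beta]$.

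Up to conjugation by a dilation, map 2 acts on $x_j$ by $v\mapsto v/B+(1-1/B)\lfloor v\rfloor$ on the set where $\{v\}\ge\beta$. Points of this set with different integer parts are at least $\beta$ apart. The difference quotients therefore lie in $[1/B,2/\beta]$.

Finally, $u\mapsto B^{-j}d_j(u)$ is $(B/\beta)$-Lipschitz on the set where $\{B^ju\}\ge\beta$. Indeed, two such points with different $j$-th digits are at least $\beta B^{-j}$ apart, and the values differ by at most $B^{1-j}$. This applies to $y$ in map 3. It also applies to $x_j$ in map 4, because the current value of $\{B^jx_j\}$ is the value that $\{B^{j-1}x_j\}$ had after map 1. So maps 3 and 4 are shears with $L=\sqrt nB/\beta$.

By Proposition 2, a residual flow of depth $O(\log(nB/\beta))$ agrees with $T$ on $A$. Apply (2). ∎

### 4.4 Padding

**Corollary 1.** *Assume the setting of Theorem 2.*

*(a) Let $p$ and $k$ be as in Theorem 2(b), and let $G$ act on $\mathbb R^n\oplus\mathbb R^{n'}$ by $g(x,u)=(gx,u)$, for any $n'$. Apply a $G$-residual flow to $(X,U)$, where $X\sim\gamma$ and $U$ is arbitrary, for example zero or Gaussian. If the law of the first $n$ outputs is within $1-\varepsilon$ of $p$, then the depth is at least $kn/c$.*

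*(b) Let $G$ act on $\mathbb R^n\oplus\mathbb R^n$ by $g(x,u)=(gx,gu)$. Then every invariant density $p$ on $\mathbb R^n$ satisfies $D_G(p\otimes\gamma,5\varepsilon)\le C(D(p,\varepsilon)+\ell)$.*

*Proof.* (a) Here $\sigma(x,u)=\sigma(x)$. The proof of Proposition 1(a) therefore bounds the law of the first $n$ outputs, with the original value of $N$. The lower bound in Appendix C uses no other property of the flow.

(b) Leaving $u$ unchanged shows that $D(p\otimes\gamma,\varepsilon)\le D(p,\varepsilon)$. Since $\sigma(x,u)\ge\sigma(u)$, Lemma 1 gives $S(p\otimes\gamma,2\varepsilon)\le3\ell$. Doubling the representation increases $\ell$ by at most 2. Apply Theorem 1(b). ∎

**Remark 2.** The zero-padded construction of Bose et al. (2021, Appendix B) writes a multiple of $\phi(x)-x$ into the padding. When $G$ acts trivially there, that layer is in general not equivariant. Their proof checks equivariance only for the composite map on zero-padded inputs. We require it of every layer, as in their definition of a $G$-residual layer.

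## 5 Related Work

Zhang et al. (2020) studied the universality of padded invertible residual networks, and Bose et al. (2021) posed the equivariant version. Without symmetry, Bartlett et al. (2018) factor smooth bi-Lipschitz maps into near-identity maps, and Kong and Chaudhuri (2021) bound the depth of residual flows in maximum mean discrepancy. Iske and Schönlieb (2026) obtain approximation results for bi-Lipschitz flows from diffusion models. Cornish et al. (2020) and Verine et al. (2022) prove lower bounds for bi-Lipschitz flows. Proposition 1(b) is a volume estimate of the kind used by Verine et al.

Chen et al. (2024) analyze the benefits of equivariant vector fields for invariant targets. Zhou et al. (2026) argue that a non-equivariant model on a canonical slice can be more expressive in practice. We know of no earlier matching upper and lower bounds on the depth overhead of equivariant flows.

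Several ingredients of our proofs are borrowed. The inequality behind Proposition 1(a) is the Lipschitz form of Curie's principle (Kaba and Ravanbakhsh, 2023), applied to the inverse flow. Working on one fundamental cone is a form of canonicalization, whose discontinuities are studied by Dym et al. (2024). Proposition 2(b) rests on the observation underlying displacement interpolation (McCann, 1997). The routing in Appendix A is related to the coupling construction of Koehler et al. (2021), which also stores one block of coordinates in another. Lemma 2 is a geometric form of the isolation lemma of Mulmuley et al. (1987), proved by an injection in the style of Ta-Shma (2015).

## 6 Examples

All the groups below act by permutations, so $\ell=O(\log(n/\varepsilon))$.

**One transposition.** Let $G$ swap the first two coordinates. Then $c=1$ and $|G|=2$, so the target in Theorem 2(b) is a single Gaussian. Taking $\varepsilon=0.01$ and $k=\lceil\ell\rceil$ gives
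$$D(p,0.01)=O(\log n),\qquad D_G(p,0.99)\ge n\log n.$$
The equivariant depth is thus at least exponential in the unconstrained depth.

**Point clouds.** Let the symmetric group permute $M\ge2$ points in $\mathbb R^d$. Then $n=Md$ and $c=d$, so the worst-case overhead is $\Theta(M)$. In the hard targets one pair of points nearly collides. By Corollary 1(b), giving each point $d$ extra noise coordinates removes the factor $M$.

**Images.** Let $G$ be any nontrivial group generated by cyclic shifts, quarter turns and reflections of a periodic square image, with any number of channels. Each non-identity element acts on the pixel group as a non-identity affine map. Its fixed pixels form the empty set or a coset of a proper subgroup, so it moves at least half of the coordinates. A cycle of length $j\ge2$ contributes $j-1\ge j/2$ to the rank of $I-g$. Hence $c\ge n/4$, and every invariant density satisfies
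$$D_G(p,5\varepsilon)\le C\big(D(p,\varepsilon)+\log(n/\varepsilon)\big).$$
For these groups, equivariance costs only a constant factor and a logarithmic term in depth, even without padding.

## 7 Conclusion

For finite orthogonal groups, the Lipschitz and equivariance constraints interfere through one mechanism: an equivariant flow can approach symmetric configurations only at a bounded rate per layer. Up to the constants, additive terms and tolerances in Theorem 1, this accounts for the whole depth overhead. Its worst case is a factor $\Theta(n/c)$.

Our upper bounds use arbitrary Lipschitz branches and total variation error. They do not bound network width or likelihood, and they do not address training. The overhead for compact groups of positive dimension is not determined here, since their fundamental domains cannot be pulled apart in the same way.

## A Rearranging Histograms

*Proof of Proposition 3.* After conjugating by a dilation we may assume $\eta=1$, and then $R\ge1$. In this proof, "polynomial" means at most $(nR/\xi)^C$.

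**Step 1: cubes of equal mass.** Let $\mu$ give mass $m_i$ to the cube $Q_i=z_i+[0,1)^n$. There are at most $(2R)^n$ such cubes. Put
$$\rho=\frac{\xi}{4nR},\qquad K_i=\lfloor m_i^{1/n}/\rho\rfloor\le1/\rho.$$
Discard $Q_i$ if $K_i=0$. Otherwise divide it into $K_i^n$ congruent subcubes, each of which has mass at least $\rho^n$. By convexity and then Hölder's inequality,
$$\sum_i\rho^nK_i^n\ \ge\ \sum_i\big(m_i-n\rho\,m_i^{(n-1)/n}\big)\ \ge\ 1-2nR\rho\ =\ 1-\xi/2.$$
Keep exactly $J=\lceil(1-\xi/2)\rho^{-n}\rceil$ subcubes, and lower the mass of each to $\rho^n$.

Write a point of a kept subcube of $Q_i$ as $x=z_i+(j+u)/K_i$, with $j\in\{0,\dots,K_i-1\}^n$ and $u\in[0,1)^n$. Keep only the points with $u\in[\beta,1)^n$, where $\beta=\xi/(2n)$. This gives a set $A$ carrying a measure $\mu'\le\mu$ of mass $J\rho^n(1-\beta)^n\ge1-\xi$. Construct $A'$ and $\nu'\le\nu$ in the same way, with the same $J$.

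**Step 2: separating the cubes.** Put $M_1=\lceil2R\sqrt n/(\beta\rho^2)\rceil$, and label each kept subcube by $w=M_1z_i+j$. The labels are distinct lattice points of polynomial size. For a polynomial $M_2\ge2$ chosen below, define
$$f(x)=M_2w+u\qquad(x\in A).$$

We check that $f$ is monotone. Within one $Q_i$ it acts coordinatewise by increasing functions. Now take points in different cubes, whose corners differ by $\Delta z$. In each coordinate where $\Delta z\ne0$, the difference $\Delta x$ has the same sign and has size at least $\beta\rho$. Hence $\langle\Delta z,\Delta x\rangle\ge\beta\rho$. The entries of $M_2j+u$ lie in $[0,M_2/\rho]$, so
$$\langle\Delta f,\Delta x\rangle\ge M_2M_1\beta\rho-2R\sqrt n\,M_2/\rho\ge0.$$

Within one subcube, $\Delta f=K_i\Delta x$. For different subcubes, $\beta\rho\le|\Delta x|\le2R$, while $|\Delta f|$ lies between 1 and a polynomial. By Proposition 2(b), $f$ and $f^{-1}$ have cost $O(\log(nR/\xi))$.

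The measure $f_*\mu'$ has constant density $\rho^n$ on the $J$ sets $M_2w+[\beta,1)^n$. Define $f'$ and the labels $w'$ from $\nu'$ in the same way.

**Step 3: routing the labels.** Fix any bijection $w\mapsto w'$ between the two sets of labels. All labels lie in $[-M,M]^n$ for a polynomial integer $M$. Write $w=(w_1,w_2)\in\mathbb Z^{n_1}\times\mathbb Z^{n_2}$, with $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. Since $n\ge2$, we have $n_2\le n_1\le2n_2$. So for $i=1,2$ there is an injection
$$\theta_i:\{-M,\dots,M\}^{n_{3-i}}\to3M\cdot\{0,\dots,9M^2-1\}^{n_i}.$$
The vector $v_1=w_1+\theta_1(w_2)$ determines $w$, and $v_2=w_2'+\theta_2(w_1')$ determines $w'$. Each arrow in
$$(w_1,w_2)\mapsto(v_1,w_2)\mapsto(v_1,v_2)\mapsto(w_1',v_2)\mapsto(w_1',w_2')$$
is therefore a shear on a finite set. Its shear function is defined on lattice points and has polynomial values, so it has polynomial Lipschitz constant. By Proposition 2(c), the map $w\mapsto w'$ has cost at most $k_0=O(\log(nR/\xi))$. This bound does not depend on $M_2$.

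**Step 4: carrying the cubes along.** Choose $M_2=2^{k_0+1}\sqrt n$, and dilate the $k_0$ steps by $M_2$. Split each step into four equal moves along straight lines. Let each point $M_2w+u$ follow its label with constant offset $u$.

Suppose two dilated labels are at distance $d$ at the start of a step. Then $d\ge2^{1-k_0}M_2=4\sqrt n$. During the step they stay at least $d/2$ apart, so the points attached to them stay at least $d/2-\sqrt n\ge d/4$ apart. In one quarter move their displacements differ by at most $d/8$. Points attached to the same label have equal displacements. So every quarter move is a step, and $M_2w+u\mapsto M_2w'+u$ has cost at most $4k_0$.

Applying $f$, then this map, then $(f')^{-1}$ sends $\mu'$ to $\nu'$. Proposition 2(a) and (2) finish the proof. ∎

## B Making a Flow Equivariant

For $a\in\mathbb R^n$ and $m>0$, put
$$F(a)=\{x:\langle x,a-ga\rangle>0\ \ \forall g\ne e\},\qquad F_m(a)=\{x:\langle x,a-ga\rangle\ge m\ \ \forall g\ne e\}.$$
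We have $F(ga)=gF(a)$ and $F_m(ga)=gF_m(a)$. If $\sigma(a)>0$, then $gF(a)$ consists of the $x$ for which $ga$ is the unique maximizer of $\langle x,\cdot\rangle$ on $Ga$. These cones are then disjoint, and they cover $\mathbb R^n$ up to a null set.

**Lemma 2.** *Let $\delta>0$ and $0<\xi<1$. Let $\mu$ be a measure of mass at most 2 carried by $\{|x|\le R,\ \sigma(x)\ge\delta\}$, and put $m=\xi\delta^2/(4nR)$. There is $a\in\mathbb B(0,1)$ with $\mu(\mathbb R^n\setminus GF_m(a))\le\xi$.*

*Proof.* Fix $x$ with $|x|\le R$ and $\sigma(x)\ge\delta$, and put $s=\xi/(2nR)$. For almost every $v$, the function $\langle\cdot,v\rangle$ has a unique maximizer $y=y(v)$ on $Gx$. Put $a=v+sy$. For every other $y'\in Gx$ we have $|y'|=|y|$, and so
$$\langle y-y',a\rangle\ge s\langle y-y',y\rangle=\tfrac s2|y-y'|^2\ge\tfrac s2\delta^2=m.$$
Taking $y'=g^{-1}y$ shows that $y\in F_m(a)$. Hence $x\in GF_m(a)$.

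The same inequality shows that $a$ determines $y$, and hence $v$. The map $v\mapsto a$ is thus an injective piecewise translation, so it preserves volume. It sends $\mathbb B(0,1-sR)$ into $\mathbb B(0,1)$. A uniformly random $a\in\mathbb B(0,1)$ therefore satisfies $x\in GF_m(a)$ with probability at least $(1-sR)^n\ge1-\xi/2$. Integrate over $x$ and apply Fubini's theorem. ∎

*Proof of Theorem 1(b).* We may assume that $D(p,\varepsilon)$ is finite. Put
$$k=\max\{1,D(p,\varepsilon)\},\qquad S=S(p,2\varepsilon),\qquad\xi=\varepsilon/11,\qquad R_0=\sqrt{n/\xi}.$$
Let $\phi$ be a residual flow of depth $k$ such that $q=\phi_*\gamma$ is within $\varepsilon$ of $p$. Write $\mathbb B_0=\mathbb B(0,R_0)$. By Markov's inequality, $\gamma(\mathbb B_0)\ge1-\xi$.

**Step 1: centering.** The ball $\mathbb B(\phi(0),2^kR_0)$ contains $\phi(\mathbb B_0)$, so its $p$-mass exceeds $\frac12$. Since $p$ is invariant, this ball meets each of its images under $G$. The $G$-fixed point $z=|G|^{-1}\sum_gg\phi(0)$ is therefore within $2^{k+1}R_0$ of $\phi(0)$.

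Translation by $z$ is a $G$-residual layer and preserves $\sigma$. At the expense of one final layer, we may translate $p$ and $\phi$ by $-z$. Then
$$\phi(\mathbb B_0)\subset\mathbb B(0,R),\qquad R=3\cdot2^kR_0.$$

**Step 2: choosing a cone.** Put $\delta=\min\{2^{-S},\xi/N^3\}$, and define
$$\omega=\min(p,q)\big|_{\phi(\mathbb B_0)\cap\{\sigma\ge\delta\}},\qquad\gamma'=\gamma\big|_{\mathbb B_0\cap\{\sigma\ge\delta\}}.$$
The measure $\omega$ has mass at least $1-3\varepsilon-\xi$. By Lemma 1, the invariant measure $\gamma'$ has mass at least $1-2\xi$. Apply Lemma 2 to $\omega+\gamma'$, with $m=\xi\delta^2/(4nR)$. Writing $F=F(a)$ and $K=F_m(a)\cap\mathbb B(0,R)$, we obtain
$$\omega(GK)\ge1-3\varepsilon-2\xi,\qquad\gamma'(GK)\ge1-3\xi.\tag{3}$$
Since $K$ is nonempty, the Cauchy–Schwarz inequality gives $\sigma(a)\ge m/R$. Each cone $gF$ thus has mass $1/|G|$ under both $\gamma$ and $p$. Let $\gamma_F$ and $p_F$ be their conditional distributions on $F$. By (3),
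$$\gamma_F(K\cap\mathbb B_0)\ge1-3\xi.\tag{4}$$

Put $M_g=\max\{q(gF),1/|G|\}$. Since $\mathrm{TV}(p,q)\le\varepsilon$, we have $\sum_gM_g\le1+\varepsilon$. By (3), some $g$ satisfies
$$\frac{\omega(gK)}{M_g}\ge\frac{1-3\varepsilon-2\xi}{1+\varepsilon}\ge1-4\varepsilon-2\xi.$$
Replacing $a$ by $ga$ preserves (3) and (4), so we may assume $g=e$. The measure $\omega_0=\omega|_K/M_e$ then satisfies
$$\omega_0\le p_F,\qquad\omega_0(\mathbb R^n)\ge1-4\varepsilon-2\xi.\tag{5}$$

**Step 3: an unconstrained flow for one cone.** Use the grid of mesh $\eta=m/(2^{k+2}\sqrt n)$. Let $U$ be the union of the cubes meeting $K\cap\mathbb B_0$, and let $U'$ be the union of those meeting $\phi^{-1}(K)\cap\mathbb B_0$. Both are nonempty, by (4) and (5).

Since $|a-ga|\le2$, every point within $m/4$ of $K$ lies in $F$. Hence $U\subset F$, and $\phi(U')\subset F$ by (1). The first inclusion and (4) give $\mathrm{TV}(\gamma_F,\gamma(\cdot\mid U))\le3\xi$. The second gives $\gamma(U')\le q(F)\le M_e$. The measure $\omega|_K\le q$ is carried by $\phi(U')$, so
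$$\phi_*\gamma(\cdot\mid U')=\frac{q|_{\phi(U')}}{\gamma(U')}\ge\omega_0.\tag{6}$$

Both $U$ and $U'$ lie in $\mathbb B(0,2R_0)$, and $2R_0\eta\sqrt n\le\xi$. By the flattening estimate, $\gamma(\cdot\mid U)$ and $\gamma(\cdot\mid U')$ are each within $\xi$ of an $(\eta,2R_0)$-histogram. Proposition 3 therefore gives a flow $\chi$ with $\mathrm{TV}(\chi_*\gamma_F,\gamma(\cdot\mid U'))\le6\xi$. The flow $\psi=\phi\circ\chi$ has depth
$$k'=k+O\Big(\log\frac{nR_0}{\eta\xi}\Big)=O(k+S+\ell).$$

By (5) and (6), the measure $\min(\psi_*\gamma_F,\omega_0)$ has mass at least $1-4\varepsilon-8\xi$. Push it forward by $\psi^{-1}$ and restrict the result to $K$. By (4), the restriction loses mass at most $3\xi$. We obtain a measure $\mu$ carried by $A=K\cap\psi^{-1}(K)$ with
$$\mu\le\gamma_F,\qquad\psi_*\mu\le p_F,\qquad\mu(A)\ge1-4\varepsilon-11\xi=1-5\varepsilon.\tag{7}$$

**Step 4: all cones at once.** Define $\Psi(gx)=g\psi(x)$ for $x\in A$ and $g\in G$. This is well defined because the sets $gK$ are disjoint. To bound its equivariant cost, put $t=10\cdot2^{k'}R^2/m$ and define
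$$E(gx)=gx+t\,ga\qquad(x\in K,\ g\in G).$$
The map $E$ is equivariant and is a translation on each $gK$. If $y\in gK$ and $y'\in g'K$ with $g\ne g'$, the definition of $F_m(a)$ gives
$$\langle y-y',\ ga-g'a\rangle\ge2m.$$
In particular $|y-y'|\ge m$. For all pairs of points in $GK$ it follows that
$$\langle\Delta E,\Delta y\rangle\ge|\Delta y|^2,\qquad|\Delta y|\le|\Delta E|\le(1+2t/m)|\Delta y|.$$
By Proposition 2(b), $E$ and $E^{-1}$ have equivariant cost $O(\log(t/m))=O(k+S+\ell)$.

The points $t\,ga$ are at mutual distance at least $t\sigma(a)\ge10\cdot2^{k'}R$. Both $A$ and $\psi(A)$ lie in $K\subset\mathbb B(0,R)$. By Proposition 2(d), the map
$$\Pi(gx+t\,ga)=g\psi(x)+t\,ga\qquad(x\in A,\ g\in G)$$
has equivariant cost at most $k'$. Since $\Psi=E^{-1}\circ\Pi\circ E$ on $GA$, Proposition 2(a) extends $\Psi$ to a $G$-residual flow of depth $O(k+S+\ell)$.

Finally, put $\bar\mu=|G|^{-1}\sum_gg_*\mu$. By (7), $\bar\mu\le\gamma$, $\Psi_*\bar\mu\le p$, and $\bar\mu$ has mass at least $1-5\varepsilon$. Now (2) gives $\mathrm{TV}(\Psi_*\gamma,p)\le5\varepsilon$. ∎

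## C Targets That Attain the Bound

*Proof of Theorem 2(b).* Choose $g_0\ne e$ such that $W=\operatorname{Fix}(g_0)$ has codimension $c$. Let $H$ be the subgroup fixing $W$ pointwise. It contains $g_0$, so $|H|\ge2$ and the fixed space of $H$ is $W$.

**Step 1: a well-separated orbit.** We claim that some $w\in W$ satisfies
$$|w|\le1,\qquad|w-gw|\ge\frac1{4nN^2}\quad\text{for all }g\notin H.\tag{8}$$

For a permutation group, let $w$ take the value $i/n^2$ on the $i$-th cycle of $g_0$. A permutation fixing $w$ preserves each cycle as a set, so it lies in $H$. Any other permutation moves $w$ by at least $1/n^2$.

For other groups, $N=|G|$. Fix $g\notin H$, and let $H'$ be the group generated by $H$ and $g$. Its fixed space is a proper subspace of $W$. Take a unit vector $u\in W$ orthogonal to that subspace. The average of $hu$ over $h\in H'$ is zero, so some $h\in H'$ moves $u$ by at least 1. This $h$ is a product of at most $N$ elements of $H\cup\{g\}$. Since $H$ fixes $u$, the triangle inequality gives $|u-gu|\ge1/N$.

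The restriction of $I-g$ to $W$ thus has a singular value at least $1/N$. A standard Gaussian vector $Y$ on $W$ therefore satisfies $\Pr(|Y-gY|<r)\le Nr$. Take $r=1/(2N^2)$ and sum over $g\notin H$, and note that $\Pr(|Y|>2\sqrt n)\le\frac14$. It follows that $w=Y/(2\sqrt n)$ satisfies (8) with probability at least $\frac14$.

**Step 2: the target.** Put $\xi=\varepsilon/9$ and $R=\sqrt{n/\xi}$. Apply Proposition 4 with $b=8k$. This gives a Gaussian $\nu$ whose thickness $\delta$ satisfies
$$\log(1/\delta)=8k\lfloor n/c\rfloor\ge4kn/c,$$
and a residual flow $\psi$ with $\mathrm{TV}(\psi_*\gamma,\nu)\le\xi$. Since $k\ge\ell$, the depth of $\psi$ is $k_1=O(k)$.

Put $t=40nN^22^{k_1}R$. Let $p$ be the law of $g(tw+X)$, where $g$ is uniform on $G$ and $X\sim\nu$ is independent of $g$. This law is invariant. The group $H$ preserves $\nu$, and by (8) it is the stabilizer of $w$. So $p$ is an equal mixture of $|G|/|H|\le|G|/2$ Gaussians, one centered at each point of $Z=G\cdot tw$.

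**Step 3: the unconstrained upper bound.** Let $p_0$ be the equal mixture of $\mathcal N(z,I_n)$ over $z\in Z$. Take $\eta=\xi/(2R\sqrt n)$. Condition each component on the grid cubes meeting $\mathbb B(z,R)$, and then flatten it. This shows that $p_0$ is within $2\xi$ of an $(\eta,t+2R)$-histogram. The same holds for $\gamma$. By Proposition 3, a flow of depth $O(k)$ takes $\gamma$ to within $5\xi$ of $p_0$.

Let $A=\mathbb B(0,R)\cap\psi^{-1}(\mathbb B(0,R))$. Both $\gamma$ and $\nu$ give $\mathbb B(0,R)$ mass at least $1-\xi$, so $\gamma(A)\ge1-3\xi$. For each $z\in Z$, choose $g_z$ with $z=g_z\,tw$. By (8), the points of $Z$ are at mutual distance at least $10\cdot2^{k_1}R$.

Apply Proposition 2(d) and (a) with $\psi_z=g_z\psi g_z^{-1}$ and $A_z=g_zA$. This gives a flow of depth $k_1$ that takes $p_0$ to within $3\xi+\xi$ of $p$. The composition of the two flows has error at most $9\xi=\varepsilon$. Hence $D(p,\varepsilon)=O(k)$.

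**Step 4: the equivariant lower bound.** Since $\sigma$ is invariant and $g_0$ fixes $W$ pointwise,
$$\sigma\big(g(tw+X)\big)\le|X-g_0X|\le2|P_{W^\perp}X|.$$
Put $r=2\delta\sqrt{2n/\varepsilon}$. We have $\mathbb E|P_{W^\perp}X|^2=c\delta^2\le n\delta^2$, so Markov's inequality gives $p(\sigma<r)\ge1-\varepsilon/2$.

Suppose a $G$-residual flow of depth $d$ generates a distribution within $1-\varepsilon$ of $p$. That distribution gives $\{\sigma<r\}$ mass at least $\varepsilon/2$. Proposition 1(a) then yields $2^dN^3r\ge\varepsilon/2$. Since $4\sqrt{2n}\le n^3$ for $n\ge2$,
$$d\ \ge\ \log\frac1\delta-\log\frac{4\sqrt{2n}\,N^3}{\varepsilon^{3/2}}\ \ge\ \frac{4kn}{c}-3\ell\ \ge\ \frac{kn}{c}.$$
The last inequality uses $\ell\le k$ and $c\le n$. ∎
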